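# The Price of Online Weight-Balancing over Time-Varying Directed Graphs Is Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed averaging and constrained stochastic optimization over directed graphs that may change in every round. Many methods require doubly stochastic weights, which agents cannot compute locally on such graphs. We determine what this inability costs. Suppose that some doubly stochastic weights, chosen with hindsight, halve the disagreement in every window of $T$ rounds. We give a randomized local algorithm for $N$ agents that averages vectors of any dimension in $O(T^2\log^2N\log(1/\varepsilon))$ rounds without learning these weights. It broadcasts two vectors per round along the links and sends only messages of logarithmic length against them. We also prove that the square is unavoidable for every local protocol with nonnegative weights. On always strongly connected sequences, the optimal time for such protocols is $\min\{T,N\}^2$ up to polylogarithmic factors. On undirected graphs, the same algorithm matches the best spectral gap up to such factors. Finally, we obtain a stochastic subgradient projection algorithm whose errors after $\Gamma$ rounds are $\tilde O(T/\sqrt\Gamma)$ for convex costs and $\tilde O(T^2/\Gamma)$ for strongly convex costs.

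## 1. Introduction

In distributed optimization, agents minimize a sum of private cost functions by alternating local steps with weighted averaging. Much of the theory assumes doubly stochastic weight matrices and expresses its rates through their mixing time [1–3]. On a directed graph, finding such matrices is a global problem, known as weight-balancing. For a fixed graph, it can be solved by distributed iterations [4–6], which can run alongside the optimization [7].

Zhu et al. [8] proposed to run the iteration of [7] while the graph changes, and to combine it with projected stochastic subgradients. Their analysis needs the resulting matrices to mix like doubly stochastic ones. This can fail, as a three-agent example in Section 5 shows. Their proposal nevertheless raises a basic question. If good balanced weights exist, how much of their performance can agents obtain when each graph is seen only once, and only locally?

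Existing methods do not make this comparison. Push-sum avoids balancing, but its general guarantee is exponential in $N$ [9]. So is the guarantee of the recent row-stochastic method of [10]. History trees give exact averaging in $O(N)$ rounds, with messages of size polynomial in $N$ [11, 12]. Randomized sketches take $O(N)$ rounds, with messages that grow with the required accuracy [13]. For scalars on undirected time-varying graphs, $\tilde O(N^2)$ rounds suffice [14–16], and matching-based load balancing needs $\Omega(N^2)$ rounds [15]. The best balanced weights, however, may mix in a constant number of rounds.

In [8], agents learn their out-degrees by exchanging short "Hello" messages in both directions. We retain this control channel and use it for polylogarithmically many slots per round. This is a stronger assumption than knowledge of out-degrees, although the vectors still travel only in the direction of the links. Our contributions are as follows.

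- (i) We give an algorithm that averages in $\tilde O(T^2)$ rounds on every sequence on which doubly stochastic weights chosen with hindsight need $T$ rounds. In particular, it takes polylogarithmic time whenever those weights do.
- (ii) We prove a matching lower bound for local protocols with nonnegative weights. It allows unlimited memory, randomization, and complete knowledge of the data and of all past graphs.
- (iii) We separate directed from undirected networks. If every graph admits weights with spectral gap $\gamma$, then $\tilde O(1/\gamma)$ rounds suffice on undirected graphs, while $\tilde\Omega(1/\gamma^2)$ can be necessary on directed ones.
- (iv) We derive almost sure convergence and convergence rates for the constrained stochastic problem of [8].

Several ingredients are borrowed. Routing along decreasing loads, analyzed against an offline flow, goes back to Awerbuch and Leighton [17]. Mixing across a random hyperplane comes from the cut-matching game [18]. We also use a doubling rule for fractional matchings [19], a one-sided Cheeger inequality [20], the sorted-cut argument of [14], and a re-sorting adversary as in [15, 16]. The main new construction is in the lower bound. Each of its graphs admits fast balanced weights, but is wired against flows to which the protocol has already committed.

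*Organization.* Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 proves them. Section 5 contains two examples, and Section 6 concludes.

*Notation.* Boldface letters denote vectors in $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. The matrix $J$ has all entries equal to $1/N$, and $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. A tilde hides factors polylogarithmic in $N$. Constants are not optimized.

## 2. Problem Setup, Algorithm Description, and Assumptions

There are $N\ge2$ agents and a directed graph $\mathcal G(t)$ in each round $t\ge0$. A link $e=(j,i)$ carries vectors from $j$ to $i$, one hop per round. Each round begins with a handshake consisting of several slots. In a slot, an agent may broadcast a short message to its current in-neighbors and out-neighbors. Listeners distinguish the two directions and count repeated messages.

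The agents need no identifiers. They know a power of two $M$ with $N\le M\le N^{O(1)}$. The graphs may depend on all random draws made so far.

A nonnegative matrix $W$ is *supported* on a graph if $W_{ij}>0$ with $i\ne j$ implies that $(j,i)$ is a link. We write $W_e=W_{ij}$.

**Definition 1.** A graph sequence is *$T$-balanceable* if, for every $t$, there are doubly stochastic matrices $W(t),\dots,W(t+T-1)$, supported on the corresponding graphs, such that
$$\|W(t+T-1)\cdots W(t)-J\|\le\tfrac12 .$$
The matrices may be chosen separately for each window.

This is the usual mixing hypothesis, as in [3], with availability of the weights replaced by their existence. We next define the class of protocols for the lower bound. The *$h$-view* of a link $e$ is the set of current links that have an endpoint within undirected distance $h$ of an endpoint of $e$.

**Definition 2.** A *local transport protocol of radius $h$* receives inputs $\mathbf x_1,\dots,\mathbf x_N$ and maintains a nonnegative matrix $A(t)$, with $A(0)=I$. The entry $A_{ik}$ is the share of input $k$ held by agent $i$. In each round, every agent passes nonnegative parts of its current row over its outgoing links and keeps the nonnegative remainder. The part passed over $e$ may be any measurable function of all inputs, all random draws, all past graphs, and the $h$-view of $e$.

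The weights, estimates, and disagreement of such a protocol are
$$y_i=\sum_kA_{ik},\qquad \mathbf u_i=\frac1{y_i}\sum_kA_{ik}\mathbf x_k,\qquad \Phi=\sum_iy_i\|\mathbf u_i-\bar{\mathbf u}\|^2. \tag{1}$$
Here $\bar{\mathbf u}=N^{-1}\sum_iy_i\mathbf u_i$ is the average of the inputs, and agents of weight zero are omitted. The class contains push-sum and every other scheme with locally chosen column stochastic weights, with any number of registers per agent.

**Assumption 3.** One of the following holds, with the indicated parameters $(B,\kappa)$.

- (a) The sequence is $T$-balanceable; $B=T$ and $\kappa=5184\,T$.
- (b) The union of any $B$ consecutive graphs is strongly connected; $\kappa=12N^2$.
- (c) Every graph is undirected and supports a doubly stochastic $W$ with $\|W-J\|\le1-\gamma$; $B=1$ and $\kappa=48/\gamma$.

Set $\tau_0=B\lceil\kappa\ln(32N^4)\rceil$. The algorithm uses an integer $\tau\ge\tau_0$ and a power of two $q\le1/(32\tau M^4)$, normally the largest one. Remark 9 removes the need to know $\tau_0$ for averaging.

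**Downhill round.** This subroutine acts on one register $(p_i,\mathbf v_i)$ per agent. The masses $p_i$ are nonnegative multiples of $q$ with sum at most $N$. The *drop* of $e=(j,i)$ is $\Delta_e=(p_j-p_i)_+$.

The handshake first assigns capacities $c_e$, starting from zero. Each agent has an out-port and an in-port, both initially open. The *load* of a port is the total capacity of its links. For $\theta=M,M/2,\dots,q$, and within each such stage for $a=1,2,4,\dots,M$, the following slot is executed.

> Every link with $\Delta_e\ge\theta$ and both ports open gains capacity $a/(3M)$. Then every port with load at least $1/3$ closes.

The link $e$ then carries the mass $f_e=q\lfloor c_e\Delta_e/(2q)\rfloor$. With $\mathrm{out}_i$ and $\mathrm{in}_i$ denoting the total masses sent and received by $i$, the update is
$$p_i'=p_i-\mathrm{out}_i+\mathrm{in}_i,\qquad p_i'\mathbf v_i'=(p_i-\mathrm{out}_i)\mathbf v_i+\sum_{e=(j,i)}f_e\mathbf v_j. \tag{2}$$

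The capacity of a link is determined by the masses at its ends and the closing times of its two ports. It therefore suffices for an agent to announce its mass at the start, and again when it reports that a port has closed. It then broadcasts $\mathbf v_i$ with its mass and the closing time of its out-port.

**Mixing phase.** Agent $i$ holds $(y_i,\mathbf u_i)$, initially $(1,\mathbf x_i)$. A phase lasts $2\tau$ rounds.

1. Each agent independently draws a uniform priority in $\{1,\dots,M^2\}$ and a standard Gaussian vector $\boldsymbol\xi_i$. Its record consists of the priority, $\boldsymbol\xi_i$, and $\boldsymbol\xi_i^\top\mathbf u_i$. For $\tau$ rounds, agents forward the record of least priority that they have seen, breaking ties arbitrarily.
2. An agent whose final record contains $(\boldsymbol\xi,z)$ is *red* if $\boldsymbol\xi^\top\mathbf u_i>z$, and *blue* otherwise. It places $(y_i,\mathbf u_i)$ in a register of its own color. Its register of the other color has mass zero.
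3. The agents execute $\tau$ downhill rounds for the two colors, separately and in parallel.
4. Each agent merges its registers. The new $y_i$ is their total mass, and the new $\mathbf u_i$ is the weighted mean of their vectors.

In each round, an agent broadcasts at most two vectors and a constant number of messages of $O(\log(M\tau))$ bits. The handshake has $h_0=O(\log M\log(M\tau))$ slots. The algorithm is thus a local transport protocol of radius $h_0$.

**Optimization.** We wish to minimize $g=N^{-1}\sum_ig_i$ over $\mathcal U$, where only agent $i$ can query $g_i$.

**Assumption 4.** The set $\mathcal U\subseteq\mathbb R^d$ is closed and convex. Each $g_i$ is $\sigma$-strongly convex on $\mathcal U$, with $\sigma\ge0$, and the set $\mathcal U^*$ of minimizers is nonempty. Conditionally on the past, a query at a point of $\mathcal U$ returns a vector $\mathbf s_i$ whose mean is a subgradient of $g_i$ there and which satisfies $\mathbb E\|\mathbf s_i\|^2\le L^2$.

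Starting from $y_i=1$ and $\mathbf u_i(0)=\Pi_{\mathcal U}[\mathbf 0]$, iteration $k$ performs
$$\mathbf u_i\leftarrow\Pi_{\mathcal U}\Big[\mathbf u_i(k)-\frac{\alpha_k}{y_i}\,\mathbf s_i(k)\Big]. \tag{3}$$
It then runs $\lceil1536(1+\ln M)\ln(4M)\rceil$ mixing phases to obtain $\mathbf u_i(k+1)$. Mixing forms convex combinations, so all iterates are feasible.

## 3. Main Results

The first theorem shows that the existence of good weights is enough for fast averaging.

**Theorem 5.** *Under Assumption 3, every phase ends with $|y_i-1|\le1/(2N)$ for all $i$. After $k$ phases,*
$$\mathbb E\Phi\le(1-\beta)^k\,\Phi(0),\qquad \beta=\frac1{1536(1+\ln N)}. \tag{4}$$
*With $\tau=\tau_0$ and $\varepsilon\le1/2$, the bound $\mathbb E\Phi\le\varepsilon\Phi(0)$ is therefore reached in $O(X\log^2N\log(1/\varepsilon))$ rounds, where $X=T^2$ in case (a), $X=N^2B$ in case (b), and $X=1/\gamma$ in case (c).*

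These bounds do not depend on the dimension or on the degrees. In case (c), the algorithm competes with the fastest mixing Markov chain [21] of each graph without computing it. The next theorem shows that this is impossible on directed graphs.

**Theorem 6.** *Let $h\ge1$ and $s=8h+16$. Let $n\ge s^2$ be a multiple of $8$, and let $N$ be a multiple of $n$. For every local transport protocol of radius $h$, there are inputs $x_i=\pm1$ and a deterministic sequence of strongly connected graphs with the following properties.*

- *(i) Every graph supports a doubly stochastic $W$ with $\|W-J\|^2\le1-1/(264n)$. In particular, the sequence is $400n$-balanceable.*
- *(ii) $\mathbb E\Phi(t)\ge\Phi(0)/16$ for all $t\le n^2/(5\cdot10^5s^3)$.*

On this sequence, a protocol that could see the entire current graph would need only $O(n)$ rounds. Locality alone causes the loss.

Let $\mathcal T_h(N,T)$ be the least number of rounds in which a local transport protocol of radius $h$ can guarantee $\mathbb E\Phi\le\Phi(0)/32$, for all inputs and all $T$-balanceable sequences of strongly connected graphs.

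**Corollary 7.** *There are absolute constants $c,C>0$ such that, for every power of two $N\ge2$, every $T\ge1$, and every $h\ge C\log^2N$,*
$$c\,h^{-4}\min\{T,N\}^2\ \le\ \mathcal T_h(N,T)\ \le\ C\min\{T,N\}^2\log^2N .$$

We now turn to optimization. Write $g^*$ for the optimal value.

**Theorem 8.** *Under Assumptions 3 and 4, the following statements hold for every agent $i$.*

- *(i) If $\alpha_k>0$, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$, then almost surely all agents converge to the same point of $\mathcal U^*$.*
- *(ii) Let $\rho>0$ bound the distance from $\mathbf u_i(0)$ to $\mathcal U^*$, and let $\alpha_k=\rho/(L\sqrt K)$. The mean $\tilde{\mathbf u}_i$ of $\mathbf u_i(0),\dots,\mathbf u_i(K-1)$ satisfies $\mathbb Eg(\tilde{\mathbf u}_i)-g^*\le14\rho L/\sqrt K$.*
- *(iii) Let $\sigma>0$ and $\alpha_k=3/(\sigma(k+2))$. The mean $\hat{\mathbf u}_i$ of these iterates with weights proportional to $k+1$ satisfies $\mathbb Eg(\hat{\mathbf u}_i)-g^*\le78L^2/(\sigma(K+1))$.*

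In case (a), with $\tau=\tau_0$, an iteration takes $O(T^2\log^3N)$ rounds. The errors after $\Gamma$ rounds are then $\tilde O(\rho LT/\sqrt\Gamma)$ and $\tilde O(L^2T^2/(\sigma\Gamma))$.

**Remark 9.** If $\tau_0$ is unknown, run epochs $m=0,1,\dots$ with $q=2^{-m}/(32M^4)$. In epoch $m$, for each $j=0,\dots,m$, run $2^{m-j}$ phases with $\tau=2^j$. The proof of Theorem 5 shows that no phase increases $\Phi$ or makes a weight zero. It also shows that one phase with $\tau\ge\tau_0$ restores $|y_i-1|\le1/(2N)$. Hence (4) is attained within $O(k\tau_0\log(k\tau_0))$ rounds.

## 4. Analysis of Convergence Results

### 4.1. Equalizing one color

Call a nonnegative assignment $(W_e)$ to the current links *admissible* if its sum at every port is at most one. Every supported doubly stochastic matrix gives an admissible assignment.

**Lemma 10.** *The capacities are admissible, and $\sum_ec_e\Delta_e^2\ge\frac1{24}\sum_eW_e\Delta_e^2$ for every admissible $W$.*

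*Proof.* Before a slot, an open port has load below $1/3$. A slot with $a=1$ adds at most $1/3$. A slot with $a>1$ raises only links that were raised in the preceding slot. It therefore adds at most twice the preceding addition, which is less than $2/3$. Thus loads never exceed one.

Let $E_\theta=\{e:\Delta_e\ge\theta\}$, and let $S$ be the set of ports closed at the end of stage $\theta$. The last slot of that stage has increment $1/3$, so every link of $E_\theta$ has a port in $S$. Each port in $S$ has received load at least $1/3$ from $E_\theta$. Hence
$$\sum_{e\in E_\theta}c_e\ge\frac{|S|}6\ge\frac16\sum_{e\in E_\theta}W_e .$$
Every positive drop lies in $[q,M]$. Round it down to a power of two $\hat\Delta_e$, and put $\hat\Delta_e=0$ for a zero drop. Then $\hat\Delta_e^2\ge\Delta_e^2/4$, and $\hat\Delta_e^2$ is a nonnegative combination of the indicators of the sets $E_\theta$. Taking the same combination of the displayed inequalities proves the claim. □

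In particular, $\mathrm{out}_i\le p_i/2$, so (2) is well defined. Let $\bar p$ be the mean mass, and put
$$H(t)=\sum_i(p_i(t)-\bar p)^2,\qquad D(t)=H(t)-H(t+1),\qquad\eta=qN^2.$$

**Lemma 11.** *In a downhill round, $p_i'$ is a convex combination of $p_i$ and the masses of the agents with which $i$ exchanges mass. Moreover, for every admissible $W$,*
$$\|p'-p\|^2\le D,\qquad\sum_eW_e\Delta_e^2\le48(D+\eta). \tag{5}$$

*Proof.* A link between $i$ and $k$ with $f_e>0$ changes $p_i$ by $(f_e/\Delta_e)(p_k-p_i)$, whatever its direction. Each coefficient is at most $c_e/2$, so the coefficients at $i$ sum to at most one. This proves the first claim.

The Cauchy–Schwarz inequality at each port gives
$$\|p'-p\|^2\le\sum_i(\mathrm{in}_i^2+\mathrm{out}_i^2)\le2\sum_{e:c_e>0}\frac{f_e^2}{c_e}\le\sum_ef_e\Delta_e .$$
Consequently,
$$D=2\sum_ef_e\Delta_e-\|p'-p\|^2\ge\sum_ef_e\Delta_e\ge\|p'-p\|^2.$$
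Since $\sum_e\Delta_e\le N^2$, we also have $\sum_ef_e\Delta_e\ge\frac12\sum_ec_e\Delta_e^2-\eta$. Lemma 10 completes the proof. □

**Lemma 12.** *Under Assumption 3, any $\tau$ consecutive downhill rounds end with $|p_i-\bar p|\le1/(4N)$ for all $i$. Also, flooding from any agent reaches every agent within $\tau$ rounds.*

*Proof.* We first show that every window of $B$ rounds, numbered from zero, satisfies
$$H(0)\le\kappa\sum_{t<B}(D(t)+\eta). \tag{6}$$

*Case (a).* Let $P$ be the product in Definition 1. For $|S|\le N/2$,
$$1_S^\top P1_S\le\frac{|S|^2}N+\frac12\Big(|S|-\frac{|S|^2}N\Big)\le\frac34|S|.$$
Thus $P$ has weight at least $|S|/4$ leaving $S$, and the same weight entering it.

Let $p=p(0)$, let $\mu$ be a median of its entries, and set $a=(p-\mu)_+$ and $b=(\mu-p)_+$. Integrating over the level sets of $(a_i^2)$ and applying Cauchy–Schwarz gives
$$\frac{\|a\|^2}4\le\sum_{i,j}P_{ij}(a_j^2-a_i^2)_+\le2\|a\|\Big(\sum_{i,j}P_{ij}(a_j-a_i)_+^2\Big)^{1/2}.$$
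The same holds for $b$ with the direction reversed. We have $(p_j-p_i)_+=(a_j-a_i)_++(b_i-b_j)_+$ and $\|a\|^2+\|b\|^2\ge H(0)$. Therefore
$$\sum_{i,j}P_{ij}(p_j-p_i)_+^2\ge H(0)/64. \tag{7}$$

Let $X_0,\dots,X_T$ be the Markov chain that starts uniformly and moves from $j$ to $i$ with probability $W_{ij}(t)$. Every $X_t$ is uniform, and
$$\begin{aligned}p_{X_0}(0)-p_{X_T}(0)={}&\sum_{t<T}[p_{X_t}(t)-p_{X_{t+1}}(t)]+\sum_{t<T}[p_{X_{t+1}}(t)-p_{X_{t+1}}(t+1)]\\&+\sum_{t<T}[p_{X_T}(t+1)-p_{X_T}(t)].\end{aligned}$$
Take positive parts and use the triangle inequality for the norm $(N\,\mathbb EZ^2)^{1/2}$. By (5) and (7),
$$\frac{\sqrt{H(0)}}8\le(\sqrt{48}+2)\sum_{t<T}\sqrt{D(t)+\eta}\le9\Big(T\sum_{t<T}(D(t)+\eta)\Big)^{1/2}.$$
This is (6).

*Case (b).* Order the agents so that $p_1(0)\ge\dots\ge p_N(0)$, and let $d_k=p_k(0)-p_{k+1}(0)$. For $d_k>0$, let $t_k<B$ be the first round with a link leaving $\{1,\dots,k\}$. By induction and Lemma 11, no mass crosses this cut before round $t_k$, because links entering the set have zero drop. At the start of round $t_k$, masses inside the set are therefore at least $p_k(0)$, and those outside are at most $p_{k+1}(0)$.

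For each $t$, choose a minimal set of current links such that every $k$ with $t_k=t$ satisfies $j\le k<i$ for some chosen $(j,i)$. By minimality, these links have distinct senders and distinct receivers. Their indicator is thus admissible. The drop of each is at least the sum of the $d_k$ with $t_k=t$ that it covers. By (5),
$$\sum_{k:t_k=t}d_k^2\le48(D(t)+\eta).$$
Now (6) follows from $H(0)\le\frac N4(\sum_kd_k)^2\le\frac{N^2}4\sum_kd_k^2$.

*Case (c).* The matrix $W'=(W+W^\top)/2$ is supported on the graph, and $\sum_eW'_e\Delta_e^2=p^\top(I-W')p\ge\gamma H(0)$. Apply (5).

In all cases, (6) gives $H(t+B)\le(1-1/\kappa)H(t)+B\eta$. The function $H$ is nonincreasing and initially at most $N^2$. Since $\kappa B\le\tau$,
$$H(\tau)\le\frac{N^2}{32N^4}+\kappa B\eta\le\frac1{16N^2}.$$

For the last claim, apply this bound on the realized graphs to an initial mass $N$ placed at a single agent. Every agent ends with positive mass, so each is reached by a time-respecting path. □

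### 4.2. Mixing the two colors

*Proof of Theorem 5.* Lemma 12, applied to both colors, gives the bound on the final weights. Weights stay positive in a phase of any length, since $\mathrm{out}_i\le p_i/2$.

Condition on the state at the start of a phase. Let $F_{ki}$ be the mass that starts at $i$ and ends at $k$, where each register is split proportionally as in (2). Then $\sum_kF_{ki}=y_i$ and $y_k'\mathbf u_k'=\sum_iF_{ki}\mathbf u_i$. The mean $\bar{\mathbf u}$ is preserved, and
$$\Phi-\Phi'=\sum_k\frac1{2y_k'}\sum_{i,j}F_{ki}F_{kj}\|\mathbf u_i-\mathbf u_j\|^2\ge0. \tag{8}$$

For the quantitative estimate, we use that all starting weights are at least $1/2$. With probability at least $1/2$, all priorities are distinct. Condition on this event. By Lemma 12, all agents adopt the record of one agent $\ell$. This agent is uniform and independent of its Gaussian vector $\boldsymbol\xi$.

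Put $z_i=\boldsymbol\xi^\top\mathbf u_i$ and $\Lambda=4(1+\ln N)$. Let $\mathcal A$ be the event that $(z_i-z_j)^2\le\Lambda\|\mathbf u_i-\mathbf u_j\|^2$ for all $i,j$. The Gaussian tail bound gives $\Pr(\mathcal A^c)\le\frac{N^2}2e^{-\Lambda/2}=e^{-2}/2$.

Suppose that $z_\ell$ is the $r$th smallest of the $z_i$, with ties ordered by index. Then the mean blue mass satisfies $\bar b\ge r/(2N)$. By Lemma 12, every agent ends with blue mass at least $\bar b/2$, and $y_k'\le3/2$. For red $i$ and blue $j$, we have $z_i-z_j\ge z_i-z_\ell>0$. Keeping only pairs of different colors in (8), we obtain on $\mathcal A$
$$\Phi-\Phi'\ge\frac r{6N\Lambda}\sum_iy_i(z_i-z_\ell)_+^2 .$$
The right side does not depend on the graphs.

Let $\mu$ be the median of the $z_i$, taken as the midpoint of the two middle values when $N$ is even. Average over $\ell$ and retain only $r\le\lceil N/2\rceil$. This gives the lower bound $\frac1{48\Lambda}\sum_iy_i(z_i-\mu)_+^2$. Replacing $\boldsymbol\xi$ by $-\boldsymbol\xi$ preserves $\mathcal A$ and reverses the sign of every $z_i-\mu$. Hence the conditional expected decrease is at least
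$$\frac1{96\Lambda}\mathbb E\Big[1_{\mathcal A}\sum_iy_i(z_i-\mu)^2\Big]\ge\frac{\mathbb E[1_{\mathcal A}Z]}{96\Lambda},\qquad Z=\sum_iy_i\big(\boldsymbol\xi^\top(\mathbf u_i-\bar{\mathbf u})\big)^2 .$$
We have $\mathbb EZ=\Phi$ and $\mathbb EZ^2\le3\Phi^2$. Therefore $\mathbb E[1_{\mathcal A}Z]\ge(1-\sqrt{3e^{-2}/2})\Phi\ge\Phi/2$. Removing the conditioning on the priorities gives an expected decrease of at least $\Phi/(384\Lambda)=\beta\Phi$. □

### 4.3. The lower bound

We first take $N=n$, with half of the inputs equal to $+1$ and half equal to $-1$. We construct the graphs one at a time, together with a deterministic vector $p(t)$, starting from $p(0)=x$.

Once the past graphs are fixed, let $A_i^\pm$ be the expected total share of the inputs $\pm1$ held by $i$. Given a current graph, let $F_e^\pm$ be the corresponding expected shares passed over $e=(j,i)$. Define
$$f_e=\begin{cases}p_jF_e^+/A_j^+,&p_j>0,\\ p_jF_e^-/A_j^-,&p_j<0,\\0,&p_j=0.\end{cases}$$
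The next vector $p'$ is obtained by moving the signed amount $f_e$ along each link. By induction,
$$\sum_ip_i=0,\qquad(p_i)_+\le A_i^+,\qquad(-p_i)_+\le A_i^- . \tag{9}$$
Indeed, every positive or negative amount that is sent or retained is bounded by the corresponding expected share. The number $f_e$ is zero or has the sign of $p_j$, and $|f_e|\le|p_j|$. It depends on the current graph only through the $h$-view of $e$.

**The graph.** Suppose that $p\ne0$, and rank the agents so that $p_1\ge\dots\ge p_n$. The agents with $p_i\ge0$ form the upper side, and the others form the lower side. We describe the upper side. The lower side is built in the same way from $-p$, with the ranks reversed.

The first agent of the side is its *hub*, and the last is its *foot*. If they coincide, the side has no internal links. Otherwise, divide the agents after the hub into consecutive *blocks* of $s$ agents, followed by a *remainder* of between $1$ and $s$ agents. Divide each block into four consecutive *rods* of $2h+4$ agents. Each rod, and the remainder, is a directed path in increasing order of rank.

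Other links will meet a rod only at its ends. The $h$-view of its middle link is then the rod itself. Consequently, the flow on that link is known *before the other links are chosen*. Number the rods of each block so that these flows satisfy
$$0\le\varphi_1\le\varphi_2\le\varphi_3\le\varphi_4 .$$
Link the end of rod 1 to the starts of rods 3 and 4. Link the ends of rods 3 and 4 to the start of rod 2. The start of rod 1 is the *entry* of the block, and the end of rod 2 is its *exit*.

Join the hub, the successive blocks, and the remainder in series, using the entries and exits. All links introduced so far are *forward* links. Add a *return* link to the hub from every exit and from the foot. Finally, join the two feet in both directions. The resulting graph is strongly connected.

**Lemma 13.** *This graph supports a doubly stochastic $W$ with $\|W-J\|^2\le1-1/(264n)$.*

*Proof.* For every block, route weight $s/(4n)$ from its hub to its exit along forward links, and back along the return link. Split the weight equally between parallel rods. In the same way, route weight $1/8$ from each hub to its foot and back, if they differ. Also route weight $1/8$ around the cycle formed by the two feet.

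This circulation passes at most $1/2$ through each agent. Filling in the diagonal gives a doubly stochastic $W$ with $W_{ii}\ge1/2$. Every forward link has weight at least $1/16$, and every return link has weight at least $s/(4n)$.

For $v\in\mathbb R^n$, put $\mathcal E=\sum_{e=(j,i)}W_e(v_j-v_i)^2$. Compare each agent first with its exit or foot, then with its hub, and then with the upper hub. By Cauchy–Schwarz, the squared differences in these three steps sum over all agents to at most $16s^2\mathcal E$, $4n\mathcal E$, and $24n\mathcal E$. For the last step, the hubs are joined by at most three links of weight $1/8$, ignoring directions. If $v$ has mean zero, it follows that
$$\|v\|^2\le\sum_i(v_i-v_1)^2\le3(16s^2+28n)\mathcal E\le132\,n\,\mathcal E .$$
Finally, $\|v\|^2-\|Wv\|^2=\sum_i\sum_{j<k}W_{ij}W_{ik}(v_j-v_k)^2\ge\mathcal E/2$. □

Let $S_k(p)$ be the sum of the $k$ largest entries of $p$, and define
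$$\mathcal K=\{3n/8,\dots,5n/8\},\qquad\Psi(p)=\sum_{k\in\mathcal K}S_k(p).$$
Forward flow can reduce $\Psi$. However, the wiring forces part of that flow to accumulate inside each block, and re-sorting the agents recovers almost all of the reduction.

**Lemma 14.** *In every round, $\Psi(p')\ge\Psi(p)-7200s^3$.*

*Proof.* Put $\lambda_i=|\{k\in\mathcal K:k\ge i\}|$. Then $\Psi(v)$ is the maximum of $\sum_i\lambda_{\pi(i)}v_i$ over all permutations $\pi$. Let $\delta_i$ be the net inflow at $i$ over all links other than return links, and put $a=p+\delta$.

Call a block *central* if its ranks lie in $(3n/8,5n/8]$. On each side, the central blocks occupy an interval $I$, on which $\lambda$ decreases by one per rank. Choose $\pi$ to sort $a$ within each of these two intervals and to fix all other ranks. On such an interval, $\sum_{i\in I}\lambda_ia_i$ equals a constant multiple of $\sum_{i\in I}a_i$ plus the sum of $a_i$ over pairs $i<j$ in $I$. Sorting therefore increases it by $\sum_{i<j}(a_j-a_i)_+$.

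Return links cannot decrease $\sum_i\lambda_{\pi(i)}p_i'$. They move nonnegative amounts to rank $1$ and nonpositive amounts to rank $n$. Define the *cost* of any other link $(j,i)$ as $|f_e|\,|\lambda_j-\lambda_i|$. We obtain
$$\Psi(p')\ge\Psi(p)-\sum_e\mathrm{cost}(e)+\sum_I\ \sum_{i,j\in I,\ i<j}(a_j-a_i)_+ . \tag{10}$$
We bound the contribution of the upper side. The lower side is symmetric, because $\lambda_{n+1-i}=|\mathcal K|-\lambda_i$.

*A crude bound on costs.* By (9), the positive and negative parts of $p$ each sum to at most $n/2$. Hence $|p_i|\le2$ for $n/4\le i\le3n/4$. A link other than a return link spans fewer than $2s\le n/8$ ranks. If its cost is nonzero, it therefore has $|f_e|\le2$.

The forward links starting in one block span at most $7s$ ranks in total. Their total cost, which we call the cost of the block, is thus at most $14s$. The links of this side that start outside the blocks cost at most $4s$ in total.

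*Flow forces accumulation.* Let $Q_b$ be the sum of $(\delta_i)_+$ over block $b$. The second halves of rods 3 and 4, together with the first half of rod 2, have net inflow $\varphi_3+\varphi_4-\varphi_2\ge\varphi_4$. Every middle link of the block therefore carries at most $Q_b$.

The second half of rod 1, together with the first halves of rods 3 and 4, has net inflow $\varphi_1-\varphi_3-\varphi_4\le0$. Hence the block contains an agent $i_b$ with $\delta_{i_b}\le0$.

Suppose that block $b+1$ exists. Let $e$ be a forward link that starts in block $b$ and is not a middle link. Let $Z$ be the set reachable from its receiver along forward links without crossing a middle link. This set lies in blocks $b$ and $b+1$ and excludes the sender of $e$. At most two forward links leave it, and they are middle links. Thus
$$f_e\le\sum_{i\in Z}\delta_i+2\max\{Q_b,Q_{b+1}\}\le3(Q_b+Q_{b+1}).$$
The cost of block $b$ is consequently at most $21s(Q_b+Q_{b+1})$.

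Put $m=42s$, and number the central blocks $1,\dots,\ell$. Use the preceding estimate for $m<b<\ell$. At most $m+4$ other blocks have nonzero cost: the first $m$ central blocks, the last central block, and at most three noncentral blocks. Using the crude bound for these, the total cost on this side is at most
$$m\sum_{m<b\le\ell}Q_b+14s(m+4)+4s. \tag{11}$$

*Re-sorting recovers the cost.* Take $m<b\le\ell$. Pair each agent $j$ of block $b$ that has $\delta_j>0$ with the agents $i_{b-m},\dots,i_{b-1}$. Each such pair $(i,j)$ satisfies
$$(a_j-a_i)_+\ge\delta_j-(p_i-p_j),\qquad0<j-i<(m+1)s.$$
In the sum of $p_i-p_j$ over these pairs, each difference $p_k-p_{k+1}$ occurs at most $m(m+1)s$ times. These differences sum to at most $2$ on $I$. Hence this side contributes at least
$$m\sum_{m<b\le\ell}Q_b-2m(m+1)s \tag{12}$$
to the last sum in (10).

The terms involving $Q_b$ in (11) and (12) cancel. Since $s\ge24$, the remaining loss is at most $3600s^3$ per side. □

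*Proof of Theorem 6.* First let $N=n$. Initially $\Psi\ge\frac{3n}8|\mathcal K|$, and $|\mathcal K|>n/4$. Also, $S_k(p)\le\|p\|_1/2$. For $t\le n^2/(5\cdot10^5s^3)$, Lemma 14 gives
$$\frac{\|p(t)\|_1}2\ge\frac{\Psi(p(t))}{|\mathcal K|}\ge\frac{3n}8-\frac{28800s^3t}n\ge\frac{5n}{16}.$$
In particular, $p(t)\ne0$, so the construction continues throughout this period. Afterwards, repeat the last graph.

By (9), $\|A^+-A^--p\|_1\le n-\|p\|_1$. Since $A_i^+-A_i^-=\mathbb E[y_iu_i]$,
$$\mathbb E\sum_iy_i|u_i|\ge\|A^+-A^-\|_1\ge2\|p\|_1-n\ge n/4.$$
The mean input is zero and $\sum_iy_i=n$. Cauchy–Schwarz therefore gives $\mathbb E\Phi\ge n/16=\Phi(0)/16$. Part (i) follows from Lemma 13 and $e^{-400/528}<1/2$.

For $N=wn$, fix $n$ groups of $w$ agents, with equal inputs within each group. Given a graph on the groups, include all links within each group, and replace each link between groups by all $w^2$ corresponding links. Summing shares over groups and dividing by $w$ turns the given protocol into a local transport protocol of radius $h$ on $n$ agents. Apply the construction to that protocol. By Jensen's inequality, the original disagreement is at least $w$ times the aggregated disagreement, with equality initially. Replacing each entry $W_{ij}$ by a $w\times w$ block of entries $W_{ij}/w$ preserves $\|W-J\|$. □

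*Proof of Corollary 7.* For the upper bound, use the better of case (a) and case (b) with $B=1$ in Theorem 5. Then $\tau$ is polynomial in $N$, and $h_0=O(\log^2N)$.

For the lower bound, suppose first that $\min\{T,N\}\ge800s^2$. Apply Theorem 6 with $n$ equal to the largest power of two not exceeding $\min\{T/400,N\}$. The sequence is $T$-balanceable, since windows can be padded with identity matrices. In the remaining case, the claimed bound is at most one if $c$ is small enough. □

### 4.4. Optimization

We use the Robbins–Siegmund theorem [22] in the following form. Suppose that nonnegative adapted sequences satisfy $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-a_k+b_k$, with $\sum b_k<\infty$ almost surely. Then, almost surely, $Y_k$ converges and $\sum a_k<\infty$.

*Proof of Theorem 8.* Let $\mathcal F_k$ and $\Phi_k$ be the history and the disagreement at the start of iteration $k$. Put $E_k=(\mathbb E\Phi_k)^{1/2}$. The weights at these times lie in $[1/2,3/2]$. Step (3) increases the square root of the expected disagreement by at most $\sqrt{2N}L\alpha_k$. By Theorem 5, the subsequent phases divide it by at least $2\sqrt N$. Thus
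$$E_0=0,\qquad E_{k+1}\le E_k/2+L\alpha_k. \tag{13}$$

For $\mathbf w\in\mathcal U^*$, put $Y_k=N^{-1}\sum_jy_j\|\mathbf u_j(k)-\mathbf w\|^2$. Neither projection nor mixing increases this quantity. Each $g_j$ is $L$-Lipschitz on $\mathcal U$, and $\|\mathbf u_j(k)-\mathbf u_i(k)\|\le2\sqrt{\Phi_k}$. Expanding the square in (3) and using the subgradient inequality gives
$$\begin{aligned}\mathbb E[Y_{k+1}\mid\mathcal F_k]\le{}&\big(1-\tfrac23\sigma\alpha_k\big)Y_k-2\alpha_k\big(g(\mathbf u_i(k))-g^*\big)\\&+4L\alpha_k\sqrt{\Phi_k}+2L^2\alpha_k^2 .\end{aligned} \tag{14}$$

For part (i), (13) implies $\sum E_k^2<\infty$ and $\sum\alpha_kE_k<\infty$. Hence $\Phi_k\to0$ almost surely, and the Robbins–Siegmund theorem applies to (14). Apply it for all $\mathbf w$ in a countable dense subset of $\mathcal U^*$. Almost surely, $\|\mathbf u_i(k)-\mathbf w\|$ then converges for every $\mathbf w\in\mathcal U^*$, and $\liminf g(\mathbf u_i(k))=g^*$. The bounded sequence $\mathbf u_i(k)$ thus has a cluster point in $\mathcal U^*$, which must be its limit. All agents share this limit because $\Phi_k\to0$.

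In parts (ii) and (iii), $\alpha_k\le\frac32\alpha_{k+1}$. Induction in (13) gives $E_k\le6L\alpha_k$. Writing $e_k=\mathbb Eg(\mathbf u_i(k))-g^*$, we obtain
$$\mathbb EY_{k+1}\le\big(1-\tfrac23\sigma\alpha_k\big)\mathbb EY_k-2\alpha_ke_k+26L^2\alpha_k^2 .$$
For part (ii), take the minimizer closest to $\mathbf u_i(0)$ and sum to get $2\alpha_0\sum_{k<K}e_k\le27\rho^2$. For part (iii), multiply by $(k+1)(k+2)$ and sum to get $\sum_{k<K}(k+1)e_k\le39L^2K/\sigma$. Convexity of $g$ completes both proofs. □

## 5. Examples

We report no simulations. Instead, two exact examples explain why the method of [8] has to be changed.

**The balancing recursion can diverge.** The weights in [8] satisfy
$$w_i(t+1)=\frac{w_i(t)}2+\frac1{2d_i^{\rm out}(t)}\sum_{j:(j,i)\in\mathcal G(t)}w_j(t).$$
Alternate between the graph with links $(1,2),(2,3),(3,1),(2,1)$ and its copy with labels 1 and 2 exchanged. Both are strongly connected. One update followed by this exchange is the monotone linear map
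$$(a,b,c)\mapsto\Big(\frac a4+\frac b2,\ \frac{a+b+c}2,\ \frac{b+c}2\Big).$$
It sends $(3,5,4)$ to $(13/4,6,9/2)\ge\frac{13}{12}(3,5,4)$. Every positive initial weight vector therefore grows exponentially. These weights are entries of the mixing matrices of [8], so Lemma 9 of that paper, which implies bounded entries, fails as stated.

**Equal weights on outgoing links can be exponentially slow.** The matrices of [7, 8] send the same share over all outgoing links of an agent. Consider any transport protocol with this property. Take two copies of the classical graph on $\{1,\dots,n\}$, $n\ge3$, with links $(i,i+1)$ for $i<n$ and $(i,1)$ for $i>1$. Join their last agents in both directions, and place the positive inputs in the first copy.

Let $Z_i$ be the total positive share that agent $i$ of this copy sends over each outgoing link during $t$ rounds. Then $Z_1\le nt$, and $2Z_i\le1+Z_{i-1}$ for $2\le i<n$. The second copy therefore holds at most $2+2^{2-n}nt$ of the $n$ units of positive share. No choice of such weights avoids exponential time, even on this fixed graph.

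## 6. Conclusion

We have determined, up to polylogarithmic factors, the cost of replacing doubly stochastic weights chosen with hindsight by nonnegative weights chosen locally. On time-varying directed graphs, a mixing time of $T$ can be replaced by $T^2$, and the exponent cannot be lowered. On undirected graphs, the best spectral gap can be matched. The algorithm also gives convergent stochastic subgradient projection with explicit dependence on the network.

The lower bound concerns averaging by the protocols of Definition 2. It does not cover negative weights or methods that reconstruct the average from copies of the inputs, and we do not claim that the network dependence in Theorem 8 is optimal. The exact dependence on the radius $h$, and whether randomization is needed, remain open.

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, pp. 48–61, 2009.

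[2] S. S. Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *Journal of Optimization Theory and Applications*, vol. 147, pp. 516–545, 2010.

[3] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, 2017.

[4] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," *European Journal of Control*, vol. 18, 2012.

[5] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Transactions on Control of Network Systems*, vol. 1, pp. 190–201, 2014.

[6] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611.

[7] A. Makhdoumi and A. Ozdaglar, "Graph balancing for distributed subgradient methods over directed graphs," in *Proceedings of IEEE CDC*, pp. 1364–1371, 2015.

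[8] J. Zhu, P. Xie, M. Zhang, R. Zheng, L. Xing, and Q. Wu, "Distributed stochastic subgradient projection algorithms based on weight-balancing over time-varying directed graphs," *Complexity*, 2019.

[9] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, pp. 601–615, 2015.

[10] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[11] G. Viglietta, "History trees and their applications," arXiv:2404.02673.

[12] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761.

[13] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," arXiv:1804.10919.

[14] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

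[15] M. Dinitz, J. Fineman, S. Gilbert, and C. Newport, "Load balancing with bounded convergence in dynamic networks," in *Proceedings of IEEE INFOCOM*, 2017.

[16] S. Gilbert, U. Meir, A. Paz, and G. Schwartzman, "On the complexity of load balancing in dynamic networks," arXiv:2105.13194.

[17] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," in *Proceedings of ACM STOC*, 1994.

[18] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *Journal of the ACM*, vol. 56, 2009.

[19] M. Fischer, "Improved deterministic distributed matching via rounding," in *Proceedings of DISC*, 2017.

[20] Y. Yoshida, "Nonlinear Laplacian for digraphs and its applications to network analysis," in *Proceedings of ACM WSDM*, 2016.

[21] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, pp. 667–689, 2004.

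[22] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, pp. 233–257, Academic Press, 1971.
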